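# A short proof of unique solvability for a system of generalized nonlinear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Guo, Liu and Kang proved that a system of two variational inequalities in a Hilbert space has exactly one solution, provided that its mappings satisfy certain Lipschitz, monotonicity and relaxed cocoercivity conditions and an explicit constant $\theta$ is less than $1$. We give a short self-contained proof under the same hypotheses, using two one-line norm estimates and one application of the contraction principle. Their four convergence theorems then follow from a single elementary lemma, with weaker conditions on the errors. Two of these theorems need the correction of a misprint in the algorithm, as an example shows.

*2020 Mathematics Subject Classification.* 47J20, 49J40.

*Key words and phrases.* System of variational inequalities, projection, contraction, iteration with errors.

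## 1. Introduction and preliminaries

A standard way to solve a strongly monotone Lipschitz variational inequality, going back to Lions and Stampacchia [6] for bilinear forms, is to show that a projected step is a contraction. Verma [9] applied projection methods to a pair of coupled inequalities. More general pairs were treated by Wu, Liu, Shim and Kang [10], by Ding, Yan and Huang [3], and by Li, Guo, Liu and Kang [5].

The main result of [5] is its Theorem 2.1, on existence and uniqueness. The proof there rests on a three-way equivalence involving two composite mappings. It estimates one composite in fully expanded form, finds a fixed point of each, shows that the two points fit together, and then proves uniqueness. We know of no other published proof of that theorem.

Here we estimate the two factors of the composite and eliminate one unknown. The second fixed point problem, the matching argument and the separate uniqueness argument all disappear. The convergence theorems are obtained without the recursion lemma of Liu [7] that is quoted in [5].

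The gain is in economy, and we claim no new fixed point principle. The composite mappings and the constants are those of [5]. The closest other work is that of Ceng, Wang and Yao [2], who reduce such a pair to one fixed point equation for inverse-strongly monotone mappings, and that of Saeidi [8], who gives the short contraction argument for a single relaxed cocoercive inequality. We use both ideas. In those papers each projected step is nonexpansive, whereas here only the product of the two Lipschitz constants is restricted.

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. We are given mappings $A,B,C,D:H\to H$ and $M,N:H\times H\to H$, elements $f,g\in H$, and numbers $\alpha,\beta>0$. The problem is to find $(x,y)\in K\times K$ with

$$
\begin{cases}
\langle \alpha(M(Ay,By)-f)+x-y,\ u-x\rangle\ge 0,\\
\langle \beta(N(Cx,Dx)-g)+y-x,\ u-y\rangle\ge 0,
\end{cases}
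\qquad \forall u\in K. \tag{1.1}
$$

The systems of [9] and [10] are special cases of (1.1).

The only result we quote is Banach's principle [1]: a self-mapping of a nonempty complete metric space with Lipschitz constant less than $1$ has exactly one fixed point. The classical facts about projections are included with their proof.

**Lemma 1.1.** *For each $z\in H$ there is exactly one $k\in K$, denoted by $P_Kz$, such that*

$$
\langle k-z,u-k\rangle\ge0,\qquad\forall u\in K. \tag{1.2}
$$

*Moreover, $\|P_Kz-P_Kz'\|\le\|z-z'\|$ for all $z,z'\in H$.*

*Proof.* Choose $k_n\in K$ with $\|k_n-z\|\to\delta=\operatorname{dist}(z,K)$. Convexity and the parallelogram law give

$$
\|k_n-k_m\|^2\le2\|k_n-z\|^2+2\|k_m-z\|^2-4\delta^2,
$$

so $k_n$ converges to a point $k\in K$ nearest to $z$. For $u\in K$, the function $t\mapsto\|k+t(u-k)-z\|^2$ on $[0,1]$ is least at $0$. Its derivative there is nonnegative, which is (1.2).

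If $k,k'\in K$ satisfy (1.2) for $z,z'$, test each inequality with the other point and add. This gives $\|k-k'\|^2\le\langle z-z',k-k'\rangle$, hence $\|k-k'\|\le\|z-z'\|$. Taking $z=z'$ gives uniqueness. □

The next lemma is needed only for the algorithms. It plays the role of Liu's lemma [7]. Absorbing the tail of the error series into the iterate is a familiar device in stochastic approximation; see [4].

**Lemma 1.2.** *Let $0\le\theta<1$, let $a_n\in[0,1]$ with $\sum a_n=\infty$, and let $\sum u_n$ be a convergent series in $H$. Suppose that $z,z_n,w_n\in H$ satisfy*

$$
z_{n+1}=(1-a_n)z_n+a_nw_n+u_n,\qquad \|w_n-z\|\le\theta\|z_n-z\|+\varepsilon_n,
$$

*where $\varepsilon_n\to0$. Then $z_n\to z$.*

*Proof.* Put $R_n=\sum_{k\ge n}u_k$ and $\rho_n=\|z_n+R_n-z\|$. Then $R_n\to0$ and

$$
z_{n+1}+R_{n+1}=(1-a_n)(z_n+R_n)+a_n(w_n+R_n),
$$

so $\rho_{n+1}\le(1-a_n)\rho_n+a_n(\theta\rho_n+\varepsilon_n+2\|R_n\|)$. Fix $\varepsilon>0$. For all large $n$ we have $\varepsilon_n+2\|R_n\|\le(1-\theta)\varepsilon$, and therefore

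$$
\rho_{n+1}-\varepsilon\le\bigl(1-(1-\theta)a_n\bigr)(\rho_n-\varepsilon).
$$

The factors $1-(1-\theta)a_n$ lie in $[0,1]$, and their product from any index onward is $0$ because $\sum a_n=\infty$. Thus $\limsup\rho_n\le\varepsilon$. Hence $\rho_n\to0$ and $z_n\to z$. □

We use the terminology of [5].

**Definition 1.1.** A mapping $T:H\to H$ is *$t$-Lipschitz* if $\|Tx-Ty\|\le t\|x-y\|$ for all $x,y\in H$. A mapping $M:H\times H\to H$ is *$t$-Lipschitz in the first (second) argument* if $M(\cdot,u)$ (respectively $M(u,\cdot)$) is $t$-Lipschitz for every $u\in H$.

**Definition 1.2.** Write $\Delta=M(Tx,u)-M(Ty,u)$, and let $p,h,r>0$ and $0<q<1$. With respect to $T$ in the first argument, $M$ is called

1. *$p$-strongly monotone* if $\langle\Delta,x-y\rangle\ge p\|x-y\|^2$;
2. *$q$-relaxed generalized monotone* if $\langle\Delta,x-y\rangle\ge-q\|\Delta\|\,\|x-y\|$;
3. *$(h,r)$-relaxed cocoercive* if $\langle\Delta,x-y\rangle\ge h\|x-y\|^2-r\|Tx-Ty\|^2$.

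Each inequality is required for all $x,y,u\in H$. For the second argument, take $\Delta=M(u,Tx)-M(u,Ty)$.

## 2. Main results

Define $U,V:H\to K$ by

$$
Uu=P_K\bigl(u-\alpha(M(Au,Bu)-f)\bigr),\qquad Vu=P_K\bigl(u-\beta(N(Cu,Du)-g)\bigr).
$$

Each line of (1.1) has the form (1.2), so

$$
(x,y)\text{ solves (1.1)}\iff x=Uy\ \text{ and }\ y=Vx. \tag{2.1}
$$

In this notation the algorithms of [5] read as follows. The starting points are arbitrary in $H$, the coefficients $a_n,b_n,c_n,d_n$ lie in $[0,1]$, and the errors $p_n,q_n,u_n,v_n$ lie in $H$. The third formula of Algorithm 2.1 has been corrected; see Remark 2.1.

**Algorithm 2.1.** *Let*

$$
\begin{aligned}
s_n&=(1-c_n)x_n+c_nUVx_n+p_n, & x_{n+1}&=(1-a_n)x_n+a_nUVs_n+u_n,\\
t_n&=(1-d_n)y_n+d_nVUy_n+q_n, & y_{n+1}&=(1-b_n)y_n+b_nVUt_n+v_n,
\end{aligned}
$$

*where $\sum a_n=\sum b_n=\infty$, $p_n\to0$, $q_n\to0$, and the series $\sum u_n$ and $\sum v_n$ converge.*

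**Algorithm 2.2.** *Let*

$$
y_n=Vx_n+u_n,\qquad x_{n+1}=(1-a_n)x_n+a_nUy_n+v_n,
$$

*where $\sum a_n=\infty$, $u_n\to0$, and the series $\sum v_n$ converges.*

**Theorem 2.1** ([5, Theorem 2.1]). *Assume the following.*

- *$A,B,C,D$ are Lipschitz with constants $a,b,c,d$, respectively.*
- *$M$ is $m_1$-Lipschitz and $p$-strongly monotone with respect to $A$ in the first argument. It is $m_2$-Lipschitz and $q$-relaxed generalized monotone with respect to $B$ in the second argument.*
- *$N$ is $n_1$-Lipschitz and $(h,r)$-relaxed cocoercive with respect to $C$ in the first argument. It is $n_2$-Lipschitz in the second argument.*

*Suppose that $\alpha,\beta>0$ satisfy $\theta:=\sigma\tau<1$, where*

$$
\begin{aligned}
\sigma&=\sqrt{1-2\alpha(p-bm_2q)+\alpha^2(am_1+bm_2)^2},\\
\tau&=\sqrt{1-2\beta(h-c^2r)+\beta^2c^2n_1^2}+\beta dn_2.
\end{aligned}
$$

*Then, for all $f,g\in H$, the system (1.1) has exactly one solution $(x,y)$.*

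*Proof.* Fix $u,u'\in H$ and put $e=u-u'$. Changing one argument at a time, set

$$
v=M(Au,Bu)-M(Au',Bu),\qquad w=M(Au',Bu)-M(Au',Bu').
$$

By hypothesis, $\|v\|\le am_1\|e\|$ and $\|w\|\le bm_2\|e\|$. Also $\langle v,e\rangle\ge p\|e\|^2$ and $\langle w,e\rangle\ge-q\|w\|\|e\|\ge-bm_2q\|e\|^2$. Since $P_K$ is nonexpansive,

$$
\|Uu-Uu'\|^2\le\|e-\alpha(v+w)\|^2=\|e\|^2-2\alpha\langle v+w,e\rangle+\alpha^2\|v+w\|^2\le\sigma^2\|e\|^2.
$$

Define $v',w'$ in the same way from $N,C,D$. Then $\|v'\|\le cn_1\|e\|$, $\|w'\|\le dn_2\|e\|$ and $\langle v',e\rangle\ge(h-c^2r)\|e\|^2$, so

$$
\|Vu-Vu'\|\le\|e-\beta(v'+w')\|\le\sqrt{\|e\|^2-2\beta\langle v',e\rangle+\beta^2\|v'\|^2}+\beta\|w'\|\le\tau\|e\|.
$$

Thus $UV$ is $\theta$-Lipschitz on $H$ and has exactly one fixed point. By (2.1), the solutions of (1.1) are precisely the pairs $(x,Vx)$ with $x=UVx$. □

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, the sequences of Algorithm 2.1 satisfy $x_n\to x$ and $y_n\to y$, where $(x,y)$ is the solution of (1.1).*

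*Proof.* The mapping $UV$ is $\theta$-Lipschitz and fixes $x$. Hence $\|s_n-x\|\le\|x_n-x\|+\|p_n\|$, and

$$
\|UVs_n-x\|\le\theta\|x_n-x\|+\|p_n\|.
$$

Lemma 1.2 gives $x_n\to x$. The mapping $VU$ is also $\theta$-Lipschitz, and $VUy=Vx=y$, so the same argument gives $y_n\to y$. □

**Theorem 2.3.** *Under the assumptions of Theorem 2.1, the sequences of Algorithm 2.2 satisfy $x_n\to x$ and $y_n\to y$, where $(x,y)$ is the solution of (1.1).*

*Proof.* Since $U$ is $\sigma$-Lipschitz and $V$ is $\tau$-Lipschitz, (2.1) gives

$$
\|y_n-y\|\le\tau\|x_n-x\|+\|u_n\|,\qquad \|Uy_n-x\|\le\theta\|x_n-x\|+\sigma\|u_n\|.
$$

The second inequality and Lemma 1.2 give $x_n\to x$. The first then gives $y_n\to y$. □

**Remark 2.1.** In Algorithms 2.1 and 2.3 of [5], the formula for $t_n$ begins with $(1-d_n)x_n$ rather than $(1-d_n)y_n$. This is evidently a misprint: read literally, it makes Theorems 2.2 and 2.4 of [5] false.

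To see this, take $H=K=\mathbb R$, let $A,B,C,D$ be the identity, and put

$$
M(u,v)=N(u,v)=u,\qquad \alpha=\beta=\tfrac12,\qquad f=2,\qquad g=-1.
$$

The hypotheses of Theorem 2.1 hold with

$$
a=b=c=d=m_1=n_1=p=r=1,\qquad h=2,\qquad m_2=n_2=q=\tfrac12,
$$

for which $\sigma^2=13/16$ and $\tau=3/4$. Here $Uu=u/2+1$ and $Vu=(u-1)/2$, so the solution is $(1,0)$. Choose $x_0=1$, $a_n=b_n=1$, $c_n=d_n=0$, and zero errors. The printed formula gives $t_n=x_n=1$, and so $y_{n+1}=VU(1)=1/4$ for every $n$. Thus $y_n$ does not tend to $0$.

**Remark 2.2.** With this correction, Theorems 2.2 and 2.3 contain Theorems 2.2–2.5 of [5], the last two of which are the cases with zero errors. The error series are required to converge absolutely in [5], whereas convergence suffices here. Likewise, $\sum a_n=\sum b_n=\infty$ replaces the stronger condition $\sum\min\{a_n,b_n\}=\infty$.
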